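# An Elementary Proof of the Burke–Luke Subdifferential Formulas for Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Luke expressed the subdifferential of the least squares error for phase retrieval in $L^2[\mathbb R^2,\mathbb R^2]$ through weak closures of projection residuals. We give a short, self-contained proof of their formulas for finitely many unitary operators and nonnegative square integrable data. A dimension count shows that every finite-dimensional subspace has a translate on which the error is differentiable, and Fermat's rule on such translates produces all the subgradients. No theory of measurable multifunctions, no Lyapunov convexity theorem, and no subdifferential calculus is needed. Subdifferential regularity is obtained in the sense that the limiting and Clarke subdifferentials agree everywhere. The stronger property that every subgradient is a regular subgradient, which the original paper treats as equivalent, fails in general, and we determine exactly where it holds.

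**Key words.** phase retrieval, least squares, limiting subdifferential, Galerkin approximation

**AMS subject classifications.** 49J52, 49J53, 78A45

## 1. Introduction

In phase retrieval one tries to recover an optical field from the amplitudes of several of its transforms; see [11] for the physical background. Fields are elements of the real Hilbert space $\mathcal H=L^2[\mathbb R^2,\mathbb R^2]$. Throughout, for $m=0,\dots,M$, we are given a unitary operator $\mathcal F_m$ on $\mathcal H$, a nonnegative function $\psi_m\in L^2[\mathbb R^2,\mathbb R]$, and a weight $\beta_m>0$. The fields consistent with the $m$th measurement form the set

$$\mathbb Q_m:=\{u\in\mathcal H : |\mathcal F_mu|=\psi_m\ \text{a.e.}\},\tag{1}$$

where $|\cdot|$ is the Euclidean norm on $\mathbb R^2$. The misfit of a field $u$ is measured by

$$J(u):=\sum_{m=0}^M\frac{\beta_m}{2}\operatorname{dist}^2(u;\mathbb Q_m).\tag{2}$$

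Burke and Luke [3, Theorem 3.1] described the subdifferential of $J$ in terms of the projections onto the sets $\mathbb Q_m$, and thereby interpreted certain projection algorithms as subgradient methods. Their proof follows Clarke, Ledyaev, Stern, and Wolenski [5, Theorem 3.5.18] in interchanging subdifferentiation and integration. It uses measurable selections, normal integrands, Aumann's form of the Lyapunov convexity theorem [2], and the calculus of Mordukhovich and Shao [14].

The interchange has since been studied in much greater generality by Chieu [4], Giner [7], Giner and Penot [8], and Evgeniev [6]; see Mehlitz and Wachsmuth [13] for normal cones. These works concern functionals and sets defined pointwise. Each term of (2) is of that kind after a unitary change of variables. The change depends on $m$, however, so the sum needs a further argument. In [3] this is a sum rule for regular functions, whose hypothesis can fail here (Remark 3.2).

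We treat the sum directly. The function $J$ is a quadratic minus a convex function $\sigma$, and the main task is to show that every subgradient of $\sigma$ is a weak limit of gradients at nearby points. We obtain these points by minimizing over finite-dimensional affine subspaces, placed so that they miss every point where $\sigma$ is not differentiable. Besides elementary measure theory and linear algebra, we use only the weak compactness of closed bounded convex sets in a Hilbert space and the separation theorem.

Several ingredients have precedents. The splitting of a squared distance into a quadratic and a concave part goes back to Asplund [1]. The projection formula of section 2.1 is from [11], and approximation by fields with nonvanishing transform appears, for one operator, in [3, Proposition 3.19]. Our use of Fermat's rule is modeled on the orthogonality condition for best $L^1$ approximation [9]. A dimension count on a set of positive measure also drives Lindenstrauss's proof of Lyapunov's theorem [10], and related genericity arguments occur in [12, 15]. We have not found Lemma 2.3, or its use in Proposition 3.3, in the literature. No result from these references is assumed below.

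Section 2 describes the projections and constructs the affine subspaces. The main theorem is stated in section 3.1 and proved in section 3.3, after the approximation argument of section 3.2. Section 4 comments on the scope of the method.

## 2. Geometry of the constraints

### 2.1. Projections

Let $\Pi_{\mathbb Q_m}(u)$ be the set of points of $\mathbb Q_m$ nearest to $u$. Define

$$\sigma_m(u):=\int_{\mathbb R^2}\psi_m|\mathcal F_mu|\,dx,\qquad \mathbb B_m:=\{p\in\mathcal H: |\mathcal F_mp|\le\psi_m\ \text{a.e.}\}.$$

The function $\sigma_m$ is Lipschitz. The set $\mathbb B_m$ is closed, bounded, and convex, hence weakly compact. Since $\langle p,w\rangle=\langle\mathcal F_mp,\mathcal F_mw\rangle$, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives

$$\langle p,w\rangle\le\sigma_m(w)\qquad\forall\,p\in\mathbb B_m,\ w\in\mathcal H.\tag{3}$$

The cases of equality form the weakly compact convex sets

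$$\mathbb K_m(u):=\{p\in\mathbb B_m:\langle p,u\rangle=\sigma_m(u)\}.$$

Explicitly, let $Z_m(u)$ be the zero set of $\mathcal F_mu$. Then a point $p\in\mathbb B_m$ lies in $\mathbb K_m(u)$ if and only if

$$\mathcal F_mp=\psi_m\frac{\mathcal F_mu}{|\mathcal F_mu|}\qquad\text{a.e. outside } Z_m(u).\tag{4}$$

**Proposition 2.1** (projections [11]). *For every $u\in\mathcal H$,*

$$\Pi_{\mathbb Q_m}(u)=\mathbb Q_m\cap\mathbb K_m(u)\ne\emptyset\quad\text{and}\quad \operatorname{dist}^2(u;\mathbb Q_m)=\|u\|^2+\|\psi_m\|^2-2\sigma_m(u).$$

*Proof.* For $q\in\mathbb Q_m$ we have $\|u-q\|^2=\|u\|^2+\|\psi_m\|^2-2\langle q,u\rangle$. By (3), $\langle q,u\rangle\le\sigma_m(u)$, with equality exactly when $q\in\mathbb K_m(u)$. Such a $q$ exists: define $\mathcal F_mq$ by (4) outside $Z_m(u)$ and as $(\psi_m,0)$ on $Z_m(u)$. ∎

Set

$$\beta:=\sum_m\beta_m,\qquad \sigma:=\sum_m\beta_m\sigma_m,\qquad \mathbb K(u):=\sum_m\beta_m\mathbb K_m(u).$$

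The sets $\mathbb K(u)$ are nonempty, convex, weakly compact, and bounded uniformly in $u$. By Proposition 2.1 and (3),

$$J(u)=\tfrac\beta2\|u\|^2-\sigma(u)+\text{constant},\tag{5}$$

$$\langle p,u\rangle=\sigma(u)\quad\text{and}\quad\langle p,w\rangle\le\sigma(w)\qquad\forall\,p\in\mathbb K(u),\ w\in\mathcal H.\tag{6}$$

Call $u$ *nondegenerate* if, for every $m$, we have $\mathcal F_mu\neq0$ a.e. on $\{\psi_m>0\}$. By (4), this holds exactly when every $\mathbb K_m(u)$ is a singleton, that is, exactly when $\mathbb K(u)$ is a singleton.

**Lemma 2.2** (limits and gradients).

(i) *If $u_k\to u$ and $p_k\in\mathbb K_m(u_k)$, then a subsequence of $\{p_k\}$ converges weakly to a point of $\mathbb K_m(u)$. The same is true with $\mathbb K$ in place of $\mathbb K_m$.*

(ii) *If $u$ is nondegenerate, then $\sigma$ is Fréchet differentiable at $u$ and $\mathbb K(u)=\{\nabla\sigma(u)\}$.*

*Proof.* (i) Along a subsequence $p_k\rightharpoonup p\in\mathbb B_m$, and then

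$$\langle p,u\rangle=\lim\langle p_k,u_k\rangle=\lim\sigma_m(u_k)=\sigma_m(u).$$

For $\mathbb K$, apply this to each summand in turn.

(ii) Fix $m$ and write $\mathbb K_m(u)=\Pi_{\mathbb Q_m}(u)=\{p\}$. Let $h_k\to0$ and choose $p_k\in\Pi_{\mathbb Q_m}(u+h_k)$. Part (i), applied to every subsequence, gives $p_k\rightharpoonup p$. The convergence is strong because $\|p_k\|=\|\psi_m\|=\|p\|$. By (3),

$$0\le\sigma_m(u+h_k)-\sigma_m(u)-\langle p,h_k\rangle\le\langle p_k-p,h_k\rangle=o(\|h_k\|).$$

Thus $\nabla\sigma_m(u)=p$. Multiply by $\beta_m$ and sum over $m$. ∎

### 2.2. Subspaces in general position

The next lemma allows us to avoid the degenerate points of all the operators at once.

**Lemma 2.3** (nondegenerate translates). *For every finite-dimensional subspace $\mathbb V\subset\mathcal H$ there exist $z\in\mathcal H$ of arbitrarily small norm such that every point of $z+\mathbb V$ is nondegenerate.*

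*Proof.* It suffices to find one such $z$, since $sz+\mathbb V=s(z+\mathbb V)$ for $s>0$. Let $d=\dim\mathbb V$ and put

$$\varphi_j(x):=\big(x_1^{\,j}e^{-|x|^2},\,0\big),\qquad j=0,\dots,d.$$

A nontrivial linear combination of these functions vanishes only on finitely many lines. Their restrictions to any set of positive measure are therefore linearly independent. List the vectors $\mathcal F_m^*\varphi_j$, for all $m$ and $j$, as $y_1,\dots,y_N$, and consider the curve

$$z_t:=y_1+ty_2+\dots+t^{N-1}y_N,\qquad t\in\mathbb R.$$

By the Vandermonde determinant, the span of the vectors $z_t$ for any $N$ distinct values of $t$ contains every $y_i$.

Suppose that no $z_t$ has the required property. Then for each $t$ there are an index $m_t$ and a set $E_t$ of positive measure on which $\mathcal F_{m_t}z_t$ agrees with a member of $\mathcal F_{m_t}\mathbb V$. Let $\gamma$ be the standard Gaussian probability measure on $\mathbb R^2$. Since $\mathbb R$ is uncountable, there are an index $m$ and a positive integer $n$ such that $m_t=m$ and $\gamma(E_t)\ge1/n$ for infinitely many $t$. Take $nN$ of these values of $t$. The sum of the indicator functions of their sets $E_t$ has $\gamma$-integral at least $N$, so it is at least $N$ on a set of positive measure. Hence, for some $N$ of these values, the sets $E_t$ have an intersection $E$ of positive measure.

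The linear map $Tw:=(\mathcal F_mw)|_E$ sends the corresponding $N$ vectors $z_t$ into $T\mathbb V$. It therefore sends every $y_i$ into $T\mathbb V$. In particular, $T\mathbb V$ contains the $d+1$ independent functions $T\mathcal F_m^*\varphi_j=\varphi_j|_E$. This contradicts $\dim T\mathbb V\le d$. ∎

## 3. Nonsmooth analysis

### 3.1. Least squares

We use the subdifferentials of [3, Definition 3.12]. For a locally Lipschitz function $f:\mathcal H\to\mathbb R$, let

$$df(u)(h):=\liminf_{\tau\searrow0}\frac{f(u+\tau h)-f(u)}{\tau},\qquad \widehat df(u)(h):=\limsup_{w\to u,\ \tau\searrow0}\frac{f(w+\tau h)-f(w)}{\tau}.$$

The *Dini $\epsilon$-subdifferential* and the *Clarke subdifferential* are

$$\begin{aligned}\partial^-_\epsilon f(u)&:=\{v:\langle v,h\rangle\le df(u)(h)+\epsilon\|h\|\ \ \forall\,h\in\mathcal H\},\\ \overline\partial f(u)&:=\{v:\langle v,h\rangle\le\widehat df(u)(h)\ \ \forall\,h\in\mathcal H\}.\end{aligned}$$

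The *regular subdifferential* is $\widehat\partial f(u):=\partial_0^-f(u)$. The (limiting) *subdifferential* $\partial f(u)$ consists of the weak limits of sequences $v_k\in\partial^-_{\epsilon_k}f(u_k)$ with $u_k\to u$ and $\epsilon_k\searrow0$. We write $\mathrm{cl}^*$ for the weak closure, which in $\mathcal H$ is also the weak-star closure, and we set

$$\mathcal G_m(u):=\beta_m\big(u-\Pi_{\mathbb Q_m}(u)\big).$$

**Theorem 3.1** (projections and subdifferentials; cf. [3, Theorem 3.1]). *For $m=0,\dots,M$, let $\mathcal F_m$ be unitary, let $\psi_m\in L^2[\mathbb R^2,\mathbb R]$ be nonnegative, and let $\beta_m>0$. Then for every $u\in\mathcal H$,*

$$\partial\big(\operatorname{dist}^2(u;\mathbb Q_m)\big)=\overline\partial\big(\operatorname{dist}^2(u;\mathbb Q_m)\big)=2\,\mathrm{cl}^*\big(u-\Pi_{\mathbb Q_m}(u)\big)\tag{7}$$

*and*

$$\partial J(u)=\overline\partial J(u)=\sum_{m=0}^M\mathrm{cl}^*\big(\mathcal G_m(u)\big).\tag{8}$$

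*Moreover, $\widehat\partial J(u)=\partial J(u)$ if $u$ is nondegenerate, and $\widehat\partial J(u)=\emptyset$ otherwise. The same holds for $\operatorname{dist}^2(\cdot\,;\mathbb Q_m)$, with nondegeneracy referring to the index $m$ alone.*

In [3] the data are also assumed to be integrable, bounded, and vanishing at infinity. These assumptions are not needed.

*Remark 3.2* (the meaning of regularity). Theorem 3.1 of [3] asserts that these functions are everywhere subdifferentially regular. That term is defined by $\partial f(u)=\widehat\partial f(u)\neq\emptyset$ in [3, Definition 3.12(iv)], and is identified with $\partial f(u)=\overline\partial f(u)$ in [3, Remark 3.13]. The second property is the one verified in the proof of [3, Proposition 3.19], and it is contained in (7) and (8).

The first property is false in general: if some $\psi_m\ne0$, then $\widehat\partial J(0)$ is empty. The distinction matters for (8), because the second property does not imply an exact sum rule. For example, if $f(x)=x^2\sin(1/x)$ with $f(0)=0$, then $f$ and $-f$ both have limiting and Clarke subdifferential $[-1,1]$ at $0$, yet their sum is constant. Our proof of (8) uses no sum rule.

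### 3.2. Galerkin approximation

The following proposition is the central step.

**Proposition 3.3** (weak limits of gradients). *For every $u\in\mathcal H$ and $p\in\mathbb K(u)$ there are nondegenerate points $u_k\to u$ with $\nabla\sigma(u_k)\rightharpoonup p$.*

*Proof.* By (6), the continuous function

$$\Phi(w):=\sigma(w)-\langle p,w\rangle+\tfrac12\|w-u\|^2$$

satisfies $\Phi(u)=0$ and $\Phi(w)\ge\frac12\|w-u\|^2$. Let $\{e_j\}$ be an orthonormal basis of $\mathcal H$, and let $\mathbb V_k:=\operatorname{span}\{u,e_1,\dots,e_k\}$. By Lemma 2.3, choose $z_k\to0$ so that every point of $z_k+\mathbb V_k$ is nondegenerate. Being coercive, $\Phi$ has a minimizer $u_k$ on this finite-dimensional affine space. The space contains $z_k+u$, so

$$\tfrac12\|u_k-u\|^2\le\Phi(u_k)\le\Phi(z_k+u)\to0.$$

By Lemma 2.2(ii), $\Phi$ is differentiable at $u_k$, and Fermat's rule gives

$$\langle\nabla\sigma(u_k)-p,\,e_j\rangle=\langle u-u_k,\,e_j\rangle\qquad\text{for } j\le k.$$

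For each fixed $j$ the right-hand side tends to zero. The gradients $\nabla\sigma(u_k)\in\mathbb K(u_k)$ are bounded, so they converge weakly to $p$. ∎

The same proposition identifies the weak closure of the set of projections.

**Corollary 3.4** (weak closure of the projections). *For every $m$ and every $u\in\mathcal H$, we have $\mathrm{cl}^*\big(\Pi_{\mathbb Q_m}(u)\big)=\mathbb K_m(u)$.*

*Proof.* The set $\mathbb K_m(u)$ is weakly closed and contains $\Pi_{\mathbb Q_m}(u)$. Conversely, let $p\in\mathbb K_m(u)$. Apply Proposition 3.3 to the $m$th measurement alone, with weight $1$. This gives $p_k\rightharpoonup p$, where $\mathbb K_m(u_k)=\{p_k\}$, and $p_k\in\mathbb Q_m$ by Proposition 2.1. With $\mathcal X$ denoting multiplication by the indicator function of $Z_m(u)$, put

$$q_k:=p+\mathcal F_m^*\mathcal X\mathcal F_m(p_k-p).$$

Then $q_k\rightharpoonup p$. Also, $\mathcal F_mq_k$ equals $\mathcal F_mp_k$ on $Z_m(u)$ and $\mathcal F_mp$ elsewhere. By (4), $q_k\in\mathbb Q_m\cap\mathbb K_m(u)=\Pi_{\mathbb Q_m}(u)$. ∎

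### 3.3. Application to phase retrieval

*Proof of Theorem 3.1.* A squared distance is the special case of $J$ with one measurement of weight $2$, so it suffices to treat $J$. By (5), $J$ is locally Lipschitz. By Corollary 3.4, the right-hand side of (8) is the nonempty, convex, weakly compact set

$$\mathbb D(u):=\beta u-\mathbb K(u).$$

From (5) and (6) we have, for all $w,h\in\mathcal H$ and $\tau>0$,

$$\frac{J(w+\tau h)-J(w)}{\tau}\le\langle v,h\rangle+\frac{\beta\tau}2\|h\|^2\qquad\forall\,v\in\mathbb D(w).\tag{9}$$

We prove (8) by showing that

$$\mathbb D(u)\subset\partial J(u)\subset\overline\partial J(u)\subset\mathbb D(u).$$

For the first inclusion, let $p\in\mathbb K(u)$ and take $u_k$ from Proposition 3.3. The gradients $\nabla J(u_k)=\beta u_k-\nabla\sigma(u_k)$ belong to $\partial^-_{1/k}J(u_k)$ and converge weakly to $\beta u-p$.

The second inclusion is standard. Let $v_k\in\partial^-_{\epsilon_k}J(u_k)$ with $u_k\to u$, $\epsilon_k\searrow0$, and $v_k\rightharpoonup v$. Given $h$, choose $\tau_k\in(0,1/k)$ so that

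$$\langle v_k,h\rangle\le\frac{J(u_k+\tau_kh)-J(u_k)}{\tau_k}+\epsilon_k\|h\|+\frac1k.$$

Letting $k\to\infty$ gives $\langle v,h\rangle\le\widehat dJ(u)(h)$.

For the third inclusion, fix $h$ and choose $w_k\to u$ and $\tau_k\searrow0$ along which the difference quotients converge to $\widehat dJ(u)(h)$. Pick $v_k\in\mathbb D(w_k)$. By Lemma 2.2(i), a subsequence converges weakly to a point of $\mathbb D(u)$, so (9) yields

$$\widehat dJ(u)(h)\le\max_{v\in\mathbb D(u)}\langle v,h\rangle.$$

Thus no point of $\overline\partial J(u)$ can be strictly separated from the closed convex set $\mathbb D(u)$. This proves (8).

Finally, if $u$ is nondegenerate, then Lemma 2.2(ii) gives $\widehat\partial J(u)=\{\nabla J(u)\}=\mathbb D(u)$. Conversely, suppose that $v_0\in\widehat\partial J(u)$. By (9), $\langle v_0,h\rangle\le dJ(u)(h)\le\langle v,h\rangle$ for all $h\in\mathcal H$ and all $v\in\mathbb D(u)$. Hence $\mathbb D(u)=\{v_0\}$, so $\mathbb K(u)$ is a singleton and $u$ is nondegenerate. ∎

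## 4. Concluding remarks

The proof exhibits every Clarke subgradient of $J$ as a weak limit of Fréchet gradients. Since Fréchet subgradients are Dini subgradients, (7) and (8) remain valid when $\partial$ is defined through Fréchet subgradients, as in [14]. No equivalence theorem for the two constructions is required.

The absence of atoms in Lebesgue measure enters only through Lemma 2.3, and the theorem fails without it. On the real line, take $\mathbb Q_0=\mathbb Q_1=\{-1,1\}$ and $\beta_0=\beta_1=1$, so that $J(x)=(|x|-1)^2$. At $x=0$ the three sets in (8) are $\{-2,2\}$, $[-2,2]$, and $\{-2,0,2\}$, respectively.

Our argument relies on the convexity of $\sigma$, in the form (6). It does not address the separate interchange theorem for general Lipschitz integrands [3, Theorem 4.2], which is not needed for the phase retrieval formulas.
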